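# Differentially Private Weighted Empirical Risk Minimization without a Weight Bound and its Application to Outcome Weighted Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplying all weights by a positive constant does not move the minimizer of a weighted empirical risk. Private procedures for weighted empirical risk minimization (wERM) nevertheless ask for a bound on the weights, and under pure or Gaussian differential privacy (DP) such a bound cannot be learned uniformly over scales. We show that none is needed. We convert a private solver for weights in $[0,1]$ into an exactly scale-invariant private procedure for arbitrary nonnegative weights. For convex Lipschitz losses in $p$ dimensions, its expected total excess loss is at most twice the sum of the $k$ largest weights. Here $k\asymp(p+\log(1+n\epsilon))/\epsilon$ under $\epsilon$-DP and $k\asymp\sqrt{p+\log(1+n\mu)}/\mu$ under $\mu$-Gaussian DP. Both terms are necessary. When $p$ dominates the logarithm, the population risk is optimal for every weight distribution at once. We also obtain a private treatment rule learner that is invariant to the unit of the clinical benefit and to its origin in each stratum, with nearly matching regret bounds for every benefit distribution.

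## I. Introduction

Outcome weighted learning (OWL) [2] estimates a treatment rule by solving a classification problem in which each trial participant is weighted by the benefit that they experienced. The best rule is the same whether benefit is recorded in hours or in days, and wherever its zero is placed.

Giddens et al. [1] made OWL private through a general wERM procedure, which depends on both choices. It takes a public bound $W$ on the weights and adds noise proportional to $W$. In the experiments, $W$ is set by hand, and benefits are shifted using their sample minimum and clipped. A bound that is too large drowns the signal, and one that is too small erases the weights.

We ask whether a private learner can be as indifferent to the units of the weights as its target is, and what this costs.

### A. Background

Two natural approaches fail. The first is to estimate the scale privately. Suppose a mechanism returns a value within a factor of 2 of $c$, with probability $1/2$, whenever all weights equal $c$. Under pure or Gaussian DP, group privacy then bounds from below, uniformly in $j$, the probability of each disjoint interval $[5^j/2,\,2\cdot5^j]$ on a single dataset. This is impossible at every sample size.

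The second is to compute the scale without noise and keep it secret. If the weights are normalized by their maximum, or clipped at an order statistic and normalized, one record can change most of them by a constant. Shifting by the minimum has the same defect. Give treated participants the largest allowed benefit $\bar B$ and controls benefit 0, then change one control to $-\bar B$. After shifting and clipping, every other control's weight jumps from about 0 to $W$. The sensitivity used in the experiments of [1] takes the shifted weights as given and does not account for this step.

We therefore select privately a number that has no units: the total weight remaining after clipping and normalization. It determines a clipping threshold that is never released. The threshold has infinite sensitivity, but the normalized weights are stable.

### B. Related Work

Private OWL is studied in [1], [3], building on private ERM [4]. Lee and Chen [5] analyze data-dependent balancing weights. Optimal rates for convex ERM with a known Lipschitz bound are given in [6], [7].

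Amin et al. [8] and Huang et al. [9] identified the best clipping threshold for a private sum as an order statistic, which is our benchmark. Methods that estimate and release a threshold [9], [10] depend on a range or an initial guess. Dong and Yi [11] allow unbounded data under pure DP, at a cost that grows slowly but without limit with the magnitude of the data. Stability-based histograms [12] can locate a scale, but satisfy neither pure nor Gaussian DP. Normalizing each gradient separately [13] removes the scale by discarding the weights, which carry all the signal in OWL.

For pure DP, robustness-to-privacy transformations [14] would turn a scale-invariant robust learner into a scale-invariant private one. In general they require a search over datasets, and they do not give the $\sqrt p$ rate of Gaussian DP. For heavy-tailed stochastic convex optimization, Asi, Liu and Tian [15] obtain near-optimal rates under concentrated DP, and Lowy [16] treats pure DP. Those results assume given moment bounds.

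Our capping map is the projection onto dense measures from online learning [17]. Its $\ell_1$ stability is known from private linear programming and boosting [18], where the density is a fixed parameter. What we add is the private choice of that parameter, its accuracy and generalization analysis, and matching lower bounds.

### C. Our Contributions

First, we remove the weight bound from a private solver using one call to the solver and $O(n\log n)$ further operations. The resulting error bound approaches that of the best threshold in hindsight, with leading constant one (Theorem 6).

Second, we determine the cost for convex losses. Under both privacy notions, ignorance of $W$ is equivalent, up to constants, to logarithmically many extra dimensions (Corollary 8 and Theorem 10). The population bound (Theorem 9) adapts to all moment conditions without knowing any of them.

Third, we give a private treatment rule learner for unbounded benefits of either sign. We compare it with learners that know the entire benefit distribution (Theorem 7).

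## II. Preliminaries

Norms are Euclidean unless marked, and $\log$ is the natural logarithm.

### A. Weighted Empirical Risk Minimization (wERM)

**Definition 1 (wERM).** A dataset $D$ consists of $n$ records $(w_i,\ell_i)$, with $w_i\in[0,\infty)$ and $\ell_i:\Theta\to\mathbb R$. Its total excess loss is
$$\mathcal E_D(\theta)=\sum_i w_i\ell_i(\theta)-\inf_{\theta'\in\Theta}\sum_i w_i\ell_i(\theta').$$

Let $n_+$ be the number of positive weights, and let $w_{(1)}\ge\dots\ge w_{(n)}$ be the sorted weights. For $k>0$ put
$$S_k(\mathbf w)=\min_{t\ge0}\Big\{kt+\sum_i(w_i-t)_+\Big\}.\tag{1}$$
For an integer $k\le n$, this is the sum of the $k$ largest weights. For $k\ge n_+$ it is the sum of all weights. Its population counterpart, which includes sampling error, is
$$\Psi(X;a,b)=\inf_{\tau\ge0}\Big\{\mathbb E(|X|-\tau)_++a\tau+\sqrt{b\,\mathbb E\min(|X|,\tau)^2}\Big\}.\tag{2}$$
For $c\ge1$ we have $S_{ck}\le cS_k$ and $\Psi(X;ca,b)\le c\,\Psi(X;a,b)$.

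### B. Outcome Weighted Learning (OWL)

A participant has features $\mathbf x$, treatment $Y\in\{-1,1\}$ and benefit $B$. The value of a rule $T$ is
$$V(T)=\mathbb E\big[B\,\mathbf 1\{Y=T(\mathbf x)\}/P(Y|\mathbf x)\big].$$
The regret of $\hat T$ in a class $\mathcal T$ is $\max_{T\in\mathcal T}V(T)-\mathbb EV(\hat T)$. In a 1:1 trial, $P(Y|\mathbf x)=1/2$ and $V(T)=\mathbb EB+\mathbb E[BYT(\mathbf x)]$.

### C. Differential Privacy (DP)

Two datasets are neighbors if they differ by replacing one record, including its weight.

**Definition 2 ([19], [20]).** A mechanism is *$\epsilon$-DP* if the probabilities of any event on two neighbors are within a factor $e^\epsilon$. It is *$\mu$-Gaussian DP ($\mu$-GDP)* if testing between its outputs on two neighbors is at least as hard, at every level, as testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$.

Under adaptive composition, the parameters $\epsilon$ add and the squares $\mu^2$ add. Changing $j$ records multiplies either parameter by $j$. Adding $\mathcal N(0,\mu^{-2})$ noise to a statistic of sensitivity 1 is $\mu$-GDP [20]. We take $\epsilon,\mu\in(0,1]$.

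## III. Scale-Free Differentially Private wERM

### A. Regularity Conditions

**Assumption 3.** We use the following conditions.

- **A1.** Every loss satisfies $\sup_\Theta\ell-\inf_\Theta\ell\le1$.
- **A2.** $\Theta\subset\mathbb R^p$ is a convex body inside the centered ball of radius $1/2$, and every loss is convex and 1-Lipschitz.

A2 implies A1, and neither restricts the weights. The hinge and Huber losses of [1] satisfy A2 when $\|\mathbf x_i\|\le1$. Other radii follow by rescaling. Any convex Lipschitz loss fits, with its Lipschitz constant as its weight.

### B. The Algorithm

For a *level* $m>0$, define the cap and the capped weights by
$$t_m=\inf\Big\{t>0:\sum_i\min(w_i/t,1)\le m\Big\},\qquad u_i(m)=\min(w_i/t_m,1).$$
If $t_m=0$, we set $u_i(m)=\mathbf 1\{w_i>0\}$. Each $u_i(m)$ is nondecreasing in $m$ and is unchanged when $\mathbf w$ is rescaled. Moreover,
$$\sum_iu_i(m)=\min(m,n_+).\tag{3}$$

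**Definition 4 (Solver).** Two datasets with weights $\mathbf u,\mathbf u'\in[0,1]^n$ are *close* if, for some index $i$, their losses agree outside $i$ and
$$\Delta:=u_i+u_i'+\sum_{j\ne i}|u_j-u_j'|\le2.$$
An $\epsilon$-DP or $\mu$-GDP *solver* is an algorithm for weights in $[0,1]$ that satisfies this guarantee on close pairs. It has *error* $\alpha>0$ if its expected total excess loss is always at most $\alpha$.

The usual sensitivity proofs use only closeness. For example, the algorithm of [1] with $W=1$ and sensitivity $2/\gamma$ is private on close pairs, because the gradients of the two total losses differ by at most $\Delta$.

**Algorithm 1 (Scale-free DP-wERM).**

*Input:* a dataset $D$, a selection budget $\eta\in(0,1]$, a solver, and a number $\alpha>0$.

1. Set $N=\lceil n\eta\rceil+1$, $\mathcal G=\{1/\eta,\dots,N/\eta\}$ and $I=\lceil14\log N\rceil$.
2. Set $r=4\log N/\eta$ in the pure version and $r=8\sqrt I/\eta$ in the Gaussian version.
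3. Set $k=\lceil\alpha+4r\rceil$ and $U(m)=k-S_k(\mathbf u(m))$.
4. Select a level $\hat m\in\mathcal G$.
   - *Pure version.* Draw $\hat m$ with probability proportional to $\exp(-\eta|U(\hat m)-2r|/2)$.
   - *Gaussian version.* Give each grid point mass 1. In each of $I$ rounds, take a weighted median $m$ and draw $\tilde U\sim\mathcal N(U(m),I/\eta^2)$. If $\tilde U>3r$, halve the masses of all points $\le m$. If $\tilde U<r$, halve those of all points $\ge m$. Otherwise append $m$ to a list. Let $\hat m$ be the lower median of the list, or $1/\eta$ if the list is empty.
5. Return the solver's output $\hat\theta$ on $(u_i(\hat m),\ell_i)_{i\le n}$.

Step 4 seeks a level with $0<U(m)<4r$. The first inequality ensures that fewer than $k$ weights are clipped. The second ensures that the cap is not much too high. The pure version is an exponential mechanism [21], and the Gaussian version is a noisy binary search by weighted majority [22]. One sort and one scan compute $U$ on the whole grid.

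### C. Guarantees of the Algorithm

The following form of the stability lemma of [18] shows that capping costs no more sensitivity than a known bound would. All proofs are in Sections VI–IX.

**Lemma 5.** If $D,D'$ differ in record $i$, then at every level their capped weights satisfy $\Delta\le2\max(u_i,u_i')\le2$. Also, $|U_D(m)-U_{D'}(m)|\le1$.

**Theorem 6 (Main result).**

(i) With an $\epsilon_0$-DP solver, the pure version of Algorithm 1 is $(\eta+\epsilon_0)$-DP. With a $\mu_0$-GDP solver, the Gaussian version is $\sqrt{\eta^2+\mu_0^2}$-GDP.

(ii) Multiplying all weights by a positive constant leaves the output distribution unchanged.

(iii) If A1 holds and the solver has error $\alpha$, then for every dataset,
$$\mathbb E\,\mathcal E_D(\hat\theta)\le(1+1/N)\,S_k(\mathbf w).$$

For comparison, clipping at a public threshold $t$ and calling the same solver gives the bound $\alpha t+\sum_i(w_i-t)_+$. By (1), the best threshold in hindsight gives $S_\alpha(\mathbf w)$. Our bound exceeds this by a factor of at most $(1+1/N)k/\alpha$, which tends to one when $N\to\infty$ and $r=o(\alpha)$.

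### D. Application to OWL

Consider a 1:1 trial with real-valued benefits and a finite class $\mathcal T$ with $d=\log_2|\mathcal T|\ge1$. Let a fixed function $s(\mathbf x)$ divide the participants into $J$ strata, such as study sites. Stratum membership is private, and $J=1$ is allowed.

We remove the origin by differencing, as in matched learning [23]. Within each stratum, draw a uniformly random maximal matching. Turn each matched pair $\{i,j\}$ into one record with
$$w=|B_i-B_j|,\qquad \ell(T)=-\tfrac14\operatorname{sign}(B_i-B_j)\,\big(y_iT(\mathbf x_i)-y_jT(\mathbf x_j)\big).$$
Pad to $n$ records with zero weights. Run the pure version of Algorithm 1 with $\eta=\epsilon/4$ and $\alpha=8\log|\mathcal T|/\epsilon$. The solver draws $T$ with probability proportional to $\exp(-\frac\epsilon8\sum_iu_i\ell_i(T))$. Then $k\asymp(d+\log(1+n\epsilon))/\epsilon$.

**Theorem 7 (Unit-free OWL).**

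(i) This learner is $\epsilon$-DP for participants. Its output distribution is invariant under $B_i\mapsto aB_i+c_{s(\mathbf x_i)}$, for all $a>0$ and $c_1,\dots,c_J\in\mathbb R$.

(ii) Let participants be i.i.d. with $\mathbb E|B|<\infty$, and put $R=B-\mathbb E[B\mid s(\mathbf x)]$. The regret is at most
$$18\,\Psi\Big(R;\frac{k+J}n,\frac dn\Big).$$

(iii) Fix any law of $(s,B)$ with $\mathbb E|B|<\infty$ and any integer $d\ge1$. There are a class of $2^d$ rules and a family of 1:1 trials with this law on which every $\epsilon$-DP learner with output in the class has worst-case regret at least
$$\frac1{32}\Psi\Big(R;\frac d{n\epsilon},\frac dn\Big).$$

Thus, when $\log(1+n\epsilon)+J\epsilon=O(d)$, knowing the benefit distribution improves the minimax regret by at most a constant factor. For $R\sim\mathcal N(0,\sigma^2)$ and $n\epsilon\ge2d$, the rate is
$$\sigma\sqrt{\frac dn}+\frac{\sigma d}{n\epsilon}\sqrt{\log\frac{n\epsilon}d}.$$
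The learner attains it for every $\sigma$, although no $\epsilon$-DP mechanism can estimate $\sigma$ uniformly.

### E. Theoretical Utility Analysis

Under A2 we use the regularized exponential mechanism of [7] as the solver. It samples on $\Theta$ from the density proportional to
$$\exp\Big\{-\frac{2p}\alpha\Big(\sum_iu_i\ell_i(\theta)+\frac\gamma2\|\theta\|^2\Big)\Big\},\qquad\gamma=\alpha+\lambda\|\mathbf u\|,\tag{4}$$
where $\lambda\in\{0,1\}$. The table gives the parameters and defines a benchmark $k_0$.

| Guarantee | $\eta$ | $\alpha$ | Order of $k$ | $k_0$ |
|---|---|---|---|---|
| $\epsilon$-DP | $\epsilon/2$ | $12p/\epsilon$ | $(p+\log(1+n\epsilon))/\epsilon$ | $p/\epsilon$ |
| $\mu$-GDP | $\mu/\sqrt2$ | $6\sqrt p/\mu$ | $\sqrt{p+\log(1+n\mu)}/\mu$ | $\sqrt p/\mu$ |

**Corollary 8 (Empirical excess risk).** Under A2, Algorithm 1 with solver (4) has the privacy guarantee in the table, and
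$$\mathbb E\,\mathcal E_D(\hat\theta)\le2S_k(\mathbf w)+\lambda\|\mathbf w\|/8.$$

The choice $\lambda=0$ is best for empirical risk, and $\lambda=1$ ensures generalization. For i.i.d. records, normalize each loss to have minimum zero and write $L(\theta)=\mathbb E[w\ell(\theta)]$.

**Theorem 9 (Population excess risk).** Under A2, with $\lambda=1$ and $\mathbb Ew<\infty$,
$$\mathbb EL(\hat\theta)-\min_\Theta L\le7\,\Psi(w;k/n,1/n).$$

Write $G_q=(\mathbb Ew^q)^{1/q}$. Taking $\tau=G_q(n/k)^{1/q}$ in (2) bounds the excess risk by
$$7G_2/\sqrt n+14\,G_q\,(k/n)^{1-1/q}$$
for all $q\ge2$ simultaneously. Under GDP with $p\gtrsim\log(1+n\mu)$, this is the rate of [15], obtained without $q$, $G_2$, $G_q$ or any range for them. The theorem applies to the hinge risk of [1] for nonnegative benefits and known propensities. It needs no upper bound on benefits and no lower bound on propensities.

## IV. Lower Bounds

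**Theorem 10.** Let $\Theta$ be the centered ball of radius $1/2$, and allow the losses $\ell(\theta)=-\langle\mathbf z,\theta\rangle$ with $\|\mathbf z\|\le1$. Every $\epsilon$-DP or $\mu$-GDP mechanism with output in $\Theta$ satisfies the following.

(i) For every $\mathbf w$, some choice of losses gives $\mathbb E\,\mathcal E_D(\hat\theta)\ge S_{k_0}(\mathbf w)/64$.

(ii) For every integrable law of $w$, some record distribution with that marginal gives expected population excess risk at least $\Psi(w;k_0/n,1/n)/64$.

(iii) Suppose $K\ge1$ and $\mathbb E\,\mathcal E_D(\hat\theta)\le K\max_iw_i$ for all $D$. Then $K\ge\log(n\epsilon)/(26\epsilon)$ under $\epsilon$-DP. Under $\mu$-GDP with $n\mu\ge1$, we have $K\ge\sqrt{\log(n\mu)}/(10\mu)$.

Up to an additive constant, these losses are hinge losses with $\mathbf z=y\mathbf x$. Parts (i) and (ii) apply even to mechanisms designed for the given weights or weight distribution.

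Since $S_k(\mathbf w)\le k\max_iw_i$, parts (i) and (iii) and Corollary 8 show that the best possible $K$ has order $\min(n,k)$. With a known bound $W$ in place of $\max_iw_i$, it has order $\min(n,k_0)$. The logarithm is therefore exactly the cost of not knowing $W$. The proof of (iii) uses only the weights 1 and $2n$, so knowing the scale to within a factor of $2n$ would not reduce this cost.

## V. Discussion

A private learner can act on the scale of the weights without being able to report it. The bound $W$, and the shift and clipping that accompany it in [1], can therefore be dropped.

The results have several limits. They are theoretical, and we analyze exact sampling from the log-concave density (4). For general convex losses, each record's Lipschitz constant must be available to serve as its weight. We have proved the logarithm necessary only for empirical risk. Finally, Theorem 7 removes main effects that are constant within strata. We leave open whether unbounded linear main effects can be removed efficiently at a cost that is only additive in their dimension.

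## VI. Proofs of Lemma 5 and Theorem 6

*Proof of Lemma 5.* Assume $w_i\le w_i'$. Then $t_m\le t_m'$, so $u_j'\le u_j$ for $j\ne i$. By (3), $\sum_ju_j'\ge\sum_ju_j$. Hence
$$0\le\sum_{j\ne i}(u_j-u_j')\le u_i'-u_i\le1,$$
which gives $\Delta\le2u_i'$. In passing from $\mathbf u$ to $\mathbf u'$, the total increase and the total decrease are each at most 1. So every subset sum, and therefore $S_k$, changes by at most 1. ∎

*Proof of Theorem 6.* By Lemma 5, step 4 is $\eta$-DP or $\eta$-GDP. At each fixed level, neighbors give close inputs to the solver. Composition proves (i). The algorithm uses $\mathbf w$ only through $\mathbf u(\cdot)$, which proves (ii).

For (iii), A1 gives $\mathcal E_D\le\sum_iw_i$. This settles the case $n_+<k$, so assume $n_+\ge k$. Call a level *good* if $0<U(m)<4r$.

*Good levels are accurate.* Let $m$ be good and write $t=t_m$. Since $U(m)>0$, we have $t>w_{(k)}>0$. Only the $k$ largest weights can be clipped, so
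$$\sum_i(w_i-t)_+=S_k(\mathbf w)-tS_k(\mathbf u)=S_k(\mathbf w)-t(k-U(m))\le S_k(\mathbf w)-t\alpha.$$
Let $\mathcal E_{\mathbf u}$ be the total excess loss for the capped weights. The identity $w_i=tu_i+(w_i-t)_+$ and A1 give
$$\mathcal E_D(\theta)\le t\,\mathcal E_{\mathbf u}(\theta)+\sum_i(w_i-t)_+\le S_k(\mathbf w)+t\,(\mathcal E_{\mathbf u}(\theta)-\alpha).\tag{5}$$
At the solver's output, the last term has nonpositive expectation.

*The selected level is good with probability at least $1-N^{-2}$.* By (3) and monotonicity, $U$ is nonincreasing and 1-Lipschitz. The grid spacing is $1/\eta\le r$, while $U(1/\eta)\ge k-r\ge3r$ and $U(N/\eta)=0$. Some grid point $m^*$ therefore has $|U(m^*)-2r|\le r/2$.

In the pure version, every bad level has $|U-2r|\ge2r$. Comparing with $m^*$ bounds the failure probability by $Ne^{-3\eta r/4}=N^{-2}$.

In the Gaussian version, call a round *faulty* if $|\tilde U-U(m)|\ge r/2$. This is four standard deviations, so rounds are faulty independently with probability below $10^{-4}$. The number $f$ of faulty rounds exceeds $I/8$ with probability at most
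$$(8e\cdot10^{-4})^{I/8}\le e^{-3I/4}\le N^{-2}.$$
Suppose $f\le I/8$, and let $h$ count the rounds in which masses are halved. Each such round multiplies the total mass by at most $3/4$. The mass of $m^*$ is halved only in faulty rounds. Hence $2^{-f}\le N(3/4)^h$, and
$$h\le3.5\log N+2.5f\le9I/16.$$
The list thus has at least $7I/16>2f$ entries. Every entry from a nonfaulty round is good, and the good levels form an interval. So the median is good.

*Conclusion.* Failure contributes at most $N^{-2}\sum_iw_i\le N^{-2}(n/k)S_k(\mathbf w)$. Since $n/k\le n\eta\le N$, this is at most $S_k(\mathbf w)/N$. ∎

## VII. Proofs of Corollary 8 and Theorem 9

We use the following published facts.

**Lemma 11.** Let $H,H'$ be convex functions on a convex body in $\mathbb R^p$, with $H-H'$ being $G$-Lipschitz. Let $\pi\propto e^{-H}$ and $\pi'\propto e^{-H'}$.

(a) $\mathbb E_\pi H\le\min H+p$.

(b) If both functions are $\Lambda$-strongly convex, the pair $\pi,\pi'$ satisfies the $(G/\sqrt\Lambda)$-GDP condition.

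(c) If at least one is $\Lambda$-strongly convex, then $\pi,\pi'$ have a coupling with $\mathbb E\|\theta-\theta'\|\le G/\Lambda$.

Parts (a) and (b) are in [7]. Part (c) combines the log-Sobolev and transport inequalities for a strongly log-concave measure [24], which give $\mathrm{KL}\le G^2/(2\Lambda)$ and $W_2^2\le2\,\mathrm{KL}/\Lambda$.

*Proof of Corollary 8.* For close inputs, $|\gamma-\gamma'|\le\Delta$. The function $\|\theta\|^2/2$ is $\frac12$-Lipschitz on $\Theta$. So the two regularized objectives in (4) differ by a function with Lipschitz constant at most
$$3\Delta/2\le3.\tag{6}$$
This difference has oscillation at most 3, so the solver is $(6p/\alpha)$-DP. Since $\gamma\ge\alpha$, Lemma 11(b) shows that it is also $(3\sqrt{2p}/\alpha)$-GDP. Theorem 6(i) gives the privacy claims.

By Lemma 11(a),
$$\mathbb E\,\mathcal E_{\mathbf u}(\hat\theta)\le\alpha/2+\gamma/8\le\alpha+\lambda\|\mathbf u\|/8.$$
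Insert this into (5), use $t\|\mathbf u\|\le\|\mathbf w\|$, and finish as in Theorem 6. ∎

The level is chosen on the training sample, so generalization needs more than Lemma 5. The next lemma shows that a typical record moves the entire function $U$ by only $O(k/n)$.

**Lemma 12.** Let $D_{-i}$ be $D$ with $w_i$ set to zero, and put $\delta_i(D)=\sup_m|U_D(m)-U_{D_{-i}}(m)|$. Then $\sum_i\delta_i(D)\le2k$.

*Proof.* We always have $\delta_i\le1$, and $\delta_i=0$ when $w_i=0$. So assume $n_+>k$. Fix $k$ records of largest weight. They contribute at most $k$. Let $M>0$ be the total weight of the other records. It suffices to show that each of those has $\delta_i\le kw_i/M$.

Fix such a record and a level $m$. Let $t\ge t'$ be the caps of $D$ and $D_{-i}$. If $t\le w_{(k)}$, both values of $U$ vanish. Otherwise put
$$\bar t=\max(t',w_{(k)}),\qquad A(x)=\sum_{j\le k}\min(w_{(j)}/x,1).$$
The two values of $U$ differ by $A(\bar t)-A(t)\ge0$. The definition of the caps gives
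$$A(\bar t)+(M-w_i)/\bar t\le m=A(t)+M/t,$$
so $\bar t/t\ge1-w_i/M$. Also $A(t)\ge(\bar t/t)A(\bar t)$. Therefore
$$A(\bar t)-A(t)\le k(1-\bar t/t)\le kw_i/M.\qquad∎$$

*Proof of Theorem 9.* We use the replace-one stability argument [25]. Let $\theta_0$ minimize $L$, and subtract $\ell(\theta_0)$ from each loss. This changes neither the algorithm nor the excess risk. Now $|\ell|\le1$ and $L(\theta_0)=0$. Fix $\tau\ge0$ and write
$$v_i=\min(w_i,\tau),\qquad\sigma^2=\mathbb Ev_1^2,\qquad\rho=\mathbb E(w_1-\tau)_+.$$

Let $D'$ be $D$ with its first record replaced by an independent copy, and mark the run on $D'$ with primes. Since $\hat\theta'$ is independent of $(w_1,\ell_1)$, every coupling of the two runs satisfies
$$\mathbb EL(\hat\theta)\le\rho+\mathbb E[v_1\ell_1(\hat\theta')]\le\rho+\mathbb E[v_1\ell_1(\hat\theta)]+\mathbb E\big[v_1\|\hat\theta-\hat\theta'\|\big].\tag{7}$$

If two functions $U$ differ uniformly by at most $\delta$, the corresponding laws of $\hat m$ satisfy the $\eta\delta$-DP or $\eta\delta$-GDP condition. In either case their total variation distance is at most $\delta$. By Lemma 12 and symmetry, the levels can be coupled so that
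$$\Pr(\hat m\ne\hat m')\le\mathbb E[\delta_1(D)+\delta_1(D')]\le4k/n.$$

When the levels agree, Lemma 5, (6) and Lemma 11(c) couple the outputs at expected distance at most
$$\frac{3\max(u_1,u_1')}{\max(\gamma,\gamma')}\le3\Big(\frac{u_1}\gamma+\frac{u_1'}{\gamma'}\Big).$$
Since $\sum_iu_i^2\le\gamma^2$, symmetry gives $\mathbb E(u_1/\gamma)^2\le1/n$, and likewise for the primed run. By Cauchy–Schwarz, the last term of (7) is at most $4k\tau/n+6\sigma/\sqrt n$.

For the middle term, symmetry and Corollary 8 give
$$n\,\mathbb E[v_1\ell_1(\hat\theta)]\le n\rho+\mathbb E\,\mathcal E_D(\hat\theta)\le n\rho+2(k\tau+n\rho)+(\sigma\sqrt n+n\rho)/8.$$
So (7) is at most $7(\rho+k\tau/n+\sigma/\sqrt n)$. Take the infimum over $\tau$. ∎

## VIII. Proof of Theorem 10

The arguments follow the group privacy and coupling methods of [26]. Let $\kappa(j)=\epsilon j$ under DP and $\kappa(j)=\mu^2j^2/2$ under GDP. Outputs on datasets that differ in $j$ records have KL divergence at most $\kappa(j)$.

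For i.i.d. samples from two laws at total variation distance at most $\nu/n$, couple the records maximally. Convexity of KL then bounds the divergence between the outputs by
$$\epsilon\nu\quad\text{or}\quad\mu^2(\nu^2+\nu)/2.\tag{8}$$

**Lemma 13.** Let $\mathbb E|X|<\infty$ and $0<b\le a$. There is a function $g=g(X)\in[-1,1]$ with $\mathbb E[Xg]\ge\Psi(X;a,b)/2$ such that $\mathbb E|g|\le a$ or $\mathbb Eg^2\le b$. If $X\ge0$, then $g\ge0$.

*Proof.* If $a\ge\Pr(X\ne0)$, take $g=\operatorname{sign}X$ and use $\tau=0$ in (2). Otherwise choose $\tau>0$ with $\Pr(|X|>\tau)\le a\le\Pr(|X|\ge\tau)$. Put
$$g_1=\operatorname{sign}(X)\big(\mathbf 1\{|X|>\tau\}+c\,\mathbf 1\{|X|=\tau\}\big),$$
with $c\in[0,1]$ chosen so that $\mathbb E|g_1|=a$. Then $\mathbb E[Xg_1]=\mathbb E(|X|-\tau)_++a\tau$.

With $\sigma^2=\mathbb E\min(|X|,\tau)^2$, we have $\Psi\le\mathbb E[Xg_1]+\sigma\sqrt b$. If $\sigma\le\tau\sqrt b$, then $\sigma\sqrt b\le a\tau$ and $g_1$ works. Otherwise
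$$g_2=\operatorname{sign}(X)\sqrt b\,\min(|X|,\tau)/\sigma$$
satisfies $|g_2|\le1$, $\mathbb Eg_2^2=b$ and $\mathbb E[Xg_2]\ge\sigma\sqrt b$. The better of $g_1$ and $g_2$ works. ∎

Let $\mathbf v$ be uniform on $\{\pm p^{-1/2}\}^p$. Suppose that, for every $\mathbf v$, the law of $\hat\theta$ has KL divergence at most $p/8$ from a fixed law. For fixed $\theta\in\Theta$ we have $\log\mathbb Ee^{p\langle\mathbf v,\theta\rangle}\le p/8$. The Donsker–Varadhan inequality then gives
$$\mathbb E\langle\mathbf v,\hat\theta\rangle\le1/4.\tag{9}$$

*Part (i).* Let $j=\min(n,\lceil k_0/16\rceil)$. Give the $j$ heaviest records $\mathbf z=\mathbf v$ and the others $\mathbf z=0$. Then
$$\mathcal E_D(\theta)=S_j(\mathbf w)\big(\tfrac12-\langle\mathbf v,\theta\rangle\big).$$
If $j\ge2$, then $j\le k_0/8$ and $\kappa(j)\le p/8$. Comparison with the dataset of zero losses gives (9). If $j=1$, the datasets for $\mathbf v$ and $-\mathbf v$ are neighbors, so their outputs are within total variation distance $1/2$. Averaging over the two signs again gives (9). The average excess loss is at least $S_j/4\ge S_{k_0}/64$.

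*Part (ii).* Take $g$ from Lemma 13 with $X=w$, $a=k_0/n$ and $b=1/n$.

If $\mathbb Eg\le a$, let $\mathbf z=\mathbf v$ with probability $g(w)/8$, and $\mathbf z=0$ otherwise. Compare with $\mathbf z\equiv0$. By (8) with $\nu=k_0/8$, the divergence is at most $p/8$. By (9), the average excess risk is at least $\mathbb E[wg]/32$.

If $\mathbb Eg^2\le b$, let $\mathbf v$ be uniform on $\{\pm\mathbf e_1\}$. Let $\mathbf z\in\{\pm\mathbf e_1\}$ have conditional mean $g(w)\mathbf v/4$. The sample has KL divergence at most $n\,\mathbb Eg^2/16<1/8$ from the sample with fair signs. Inequality (9) in dimension one gives average excess risk at least $\mathbb E[wg]/16$. In both cases the risk is at least $\Psi/64$.

*Part (iii).* We first show that
$$\kappa(9K)\ge\tfrac12\log\frac n{8K}.\tag{10}$$
This is trivial if $8K\ge n$, so let $j=\lceil8K\rceil\le n$. Let $D$ have all weights 1 and all $\mathbf z=\mathbf e_1$. The event $\hat\theta_1\le0$ costs at least $n/2$, so its probability is at most $2K/n$.

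Now replace $j$ records by records of weight $2n$ with $\mathbf z=-\mathbf e_1$. The event $\hat\theta_1>0$ costs at least $jn/2$, so its probability is at most $4K/j\le1/2$. Data processing gives $\kappa(j)\ge\frac12\log\frac n{2K}-\log2$. Since $j\le9K$, this proves (10).

Under DP, put $x=\epsilon K$. Then (10) gives $n\epsilon\le8xe^{18x}\le e^{26x}$. Under GDP, put $x=\mu K$. Then $n\mu\le8xe^{81x^2}\le e^{100x^2}$. ∎

## IX. Proof of Theorem 7

*Part (i).* The stated transformation multiplies all pair weights by $a$ and preserves all pair losses. Theorem 6(ii) gives invariance.

The pair losses satisfy A1, so the objectives of close inputs differ by a function of oscillation at most 2. The solver is therefore $(\epsilon/4)$-DP, and it has error $\alpha$ by the entropy bound for the exponential mechanism. Algorithm 1 is thus $(\epsilon/2)$-DP in the pair records. It does not depend on their order.

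Delete one participant from a uniformly random maximal matching. If that participant had a partner and the stratum had an unmatched member, match these two. By symmetry, the result is a uniformly random maximal matching of the remaining participants. After padding to $n$, at most one record has changed. So a deletion changes output probabilities by a factor of at most $e^{\epsilon/2}$, and a replacement by at most $e^\epsilon$.

*Part (ii).* Fix $\tau$, and put $\rho=\mathbb E(|R|-\tau)_+$ and $\sigma^2=\mathbb E\min(|R|,\tau)^2$. Within a pair, $B_i-B_j=R_i-R_j$. The total weighted loss is therefore $-Q(T)/4$, where
$$Q(T)=\sum_{i=1}^nR_iy_iT(\mathbf x_i)-\sum_{i\text{ unmatched}}R_iy_iT(\mathbf x_i)-\sum_{\text{pairs }i<j}R_jy_iT(\mathbf x_i)-\sum_{\text{pairs }i<j}R_iy_jT(\mathbf x_j).$$
The $k$ largest pair weights sum to at most $S_{2k}(|R_1|,\dots,|R_n|)$. Theorem 6 gives
$$\mathbb E\big[\max_TQ(T)-Q(\hat T)\big]\le8(2k\tau+n\rho).$$

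Consider a sum of independent fair signs, indexed by $T$, whose coefficients have the magnitudes of a subset of the $R_i$. Split each coefficient at $\tau$ and apply the sub-Gaussian maximal inequality. The expected maximum absolute value of the sum is at most
$$\Gamma:=n\rho+2\sigma\sqrt{nd}.$$

We now bound the four sums in $Q$.

- The first has mean $n(V(T)-\mathbb EB)$. By symmetrization, its expected maximal deviation is at most $2\Gamma$.
- The second has at most $J$ terms and contributes at most $J\tau+n\rho$.
- For the third, condition on all features, the matching, and the records of the later members of the pairs. The treatments of the earlier members remain independent fair signs, so it contributes at most $\Gamma$.
- The fourth contributes at most $\Gamma$ in the same way.

Hence $n$ times the regret is at most
$$8(2k\tau+n\rho)+2(4\Gamma+J\tau+n\rho)\le18\big(n\rho+(k+J)\tau+\sigma\sqrt{nd}\big).$$
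Take the infimum over $\tau$.

*Part (iii).* Take $g$ from Lemma 13 with $X=R$, $a=d/(n\epsilon)$ and $b=d/n$. Put $h=(g-\mathbb E[g\mid s])/8$. Then
$$|h|\le\tfrac14,\qquad\mathbb E[h\mid s]=0,\qquad\mathbb E[Bh]=\mathbb E[Rg]/8\ge\Psi/16.$$

Let $\mathbf x=(s,z)$, where $z$ is uniform on $\{1,\dots,d\}$ and independent of $(s,B)$. Let $\mathcal T$ consist of all sign functions of $z$. For $\mathbf v\in\{\pm1\}^d$, set
$$\Pr(Y=y\mid\mathbf x,B)=(1+yv_zh)/2.$$
Since $\mathbb E[h\mid s]=0$, this is a 1:1 trial. The regret of a rule is $2\,\mathbb E[Bh]$ times the fraction of coordinates on which it disagrees with $\mathbf v$.

Flip one coordinate of $\mathbf v$. If $\mathbb E|g|\le a$, the law of a participant moves by $\mathbb E|h|/d\le1/(4n\epsilon)$ in total variation. By (8), the output divergence is at most $1/4$. If instead $\mathbb Eg^2\le b$, the divergence between the samples themselves is at most $3n\,\mathbb Eh^2/d\le1/4$.

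In both cases, Pinsker's inequality bounds the total variation distance between the outputs by $1/2$. For uniform $\mathbf v$, each coordinate is therefore wrong with probability at least $1/4$. The average regret is at least $\mathbb E[Bh]/2\ge\Psi/32$. ∎
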